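\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cfb}{C_{\mathrm{fb}}}
\newcommand{\Cco}{C_{\mathrm{co}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\renewcommand{\abstractname}{Summary}

\title{The Feedback Sum-Capacity of $M$-User Vector Gaussian Broadcast
Channels with Independent Noises When All $M$ Water-Filling SNRs
Exceed $5M^2/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a layered posterior matching scheme is proposed for the Gaussian broadcast channel with a multi-antenna encoder, $M$ single-antenna users, and noiseless output feedback. Assume that the channel vectors are linearly independent, the noises are independent, and water-filling gives each of the $M$ eigenmodes a signal-to-noise ratio of at least $5M^2/4-1$. We prove that the sum-capacity is then exactly the capacity with fully cooperating receivers. A new converse, valid for all codes, shows that this threshold cannot be lowered below $M-1$. We also determine the sum-capacity of a family of symmetric channels with a common noise, at all powers or above an explicit power depending on the parameters, and that of the dual multiple access channel above an analogous threshold.
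\end{abstract}

\section{Introduction}\label{sec:intro}
Feedback enlarges the capacity region of the additive white Gaussian noise broadcast channel (AWGN-BC), as Ozarow and Leung \cite{OL} showed for two users. The gain is usually explained as a partial cooperation among the receivers, arranged by the encoder. For a single transmit antenna, the scheme of \cite{OL} was extended to $M$ users by Kramer \cite{Kramer} and improved by Elia \cite{Elia} and Ardestanizadeh et al.~\cite{LQG}. Belhadj Amor et al.~\cite{ASW} proved that the sum-rate of \cite{LQG} is optimal among linear-feedback codes for the symmetric channel. Truong and Yamamoto \cite{TY} attained the same sum-rate by extending the posterior matching scheme of Shayevitz and Feder \cite{SF}. These results do not give the capacity over all codes, although Gastpar et al.~\cite{GLSW} found the two-user sum-capacity in the limit of infinite power.

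For a multi-antenna encoder, the sum-capacity without feedback is known \cite{CS,VJG,YC}. It equals the capacity with cooperating receivers only when the noise correlation is least favorable. Feedback does not help physically degraded vector channels \cite{RP}. Jafar and Goldsmith \cite{JG} found the feedback capacity region of the multiple access channel (MAC) with two single-antenna senders and a multi-antenna receiver. By the duality of \cite{ASW}, this gives the linear-feedback region of the corresponding two-user BC. For more users, \cite{JG} gives high-power asymptotics. The symmetric scalar MAC was solved for every $M$ by Sula et al.~\cite{SGK}. For BCs with $M\ge3$, we know of no general class in which feedback helps and the sum-capacity has been determined at finite power.

In this paper, we ask when the cooperation created by feedback is complete. We treat channels whose $M$ channel vectors are linearly independent, so the encoder has at least $M$ antennas. For independent noises, we prove the following.
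\begin{itemize}
\item Feedback attains the full-cooperation capacity whenever every water-filling signal-to-noise ratio (SNR) is at least $5M^2/4-1$ (Theorem~\ref{thm:main}). No symmetry, genericity, or bound on the condition number is assumed.
\item For every $s\in(0,M-1)$, there is a channel with smallest water-filling SNR $s$ on which no code attains that capacity (Theorem~\ref{thm:conv}).
\end{itemize}
We also treat symmetric channels with the common-plus-individual noise of \cite{OL,TY} (Theorem~\ref{thm:sym}) and the dual MAC (Theorem~\ref{thm:mac}).

Our starting point is the recursion of \cite{TY}, in which the state of each user is updated from that user's output alone. It is observed in \cite{TY} that making the new state independent of this output is a harmful restriction for the scalar channel. For the vector channel, the input can be chosen so that the new states are independent of \emph{all} the outputs. The users then perform the posterior matching of a cooperating receiver without communicating. One recursion has only $M$ parameters and fits only special channels. We therefore stack recursions on different time scales, and each layer removes the correlation between one user and all the remaining users.

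Several ingredients are known. The alternating sign comes from \cite{Oz,OL}. Our layers without feedback are Marton codes \cite{Marton} for the least favorable noise of \cite{YC}. Known interference is removed as in \cite{Costa,MW}, and messages are embedded by the binning method of \cite{YAG}. The converse uses an auxiliary receiver, in the spirit of \cite{HW,GN}, which makes the outputs conditionally independent as in \cite{OzMD}.

Section~\ref{sec:model} gives the model and two known lemmas. The scheme is described in Section~\ref{sec:scheme} and analyzed in Section~\ref{sec:error}. Section~\ref{sec:sym} applies it to channels with a common noise. The main results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. The MAC is treated in Section~\ref{sec:mac}.

\section{Channel Model and Preliminaries}\label{sec:model}
\subsection{Mathematical Notations}
Logarithms are natural. We write $A\preceq B$ if $B-A$ is positive semidefinite. The all-ones vector is $\one$, and $V_B\equiv(V_m)_{m\in B}$ for a set $B$ of users. Entropy, differential entropy, and divergence are denoted by $H(\cdot)$, $h(\cdot)$, and $D(\cdot\|\cdot)$. We ignore the rounding of $e^{Nr}$ to an integer.

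\begin{lemma}[{\cite[Theorem 1]{YAG}}]\label{lem:bin}
Let $V_1,\dots,V_M$ be discrete with finite entropies, let $Q$ be a random vector, and take $N$ i.i.d.\ copies of $(V,Q)$. Map each $V_m^N$ to one of $e^{Nb_m}$ indices by independent, uniformly random functions. Assume that $\sum_{m\in B}b_m<H(V_B|Q)$ for every nonempty $B$. Then the expected total variation distance between the law of $(Q^N,\text{indices})$ and the law with uniform indices independent of $Q^N$ tends to zero.
\end{lemma}
\begin{proof}
Since $Q$ is discrete in \cite{YAG}, we recall the argument. Let every assumed inequality have slack larger than $2\epsilon$. Given $Q^N=q$, delete each $v$ such that $\mathbb{P}(v_B|q)>e^{-N(H(V_B|Q)-\epsilon)}$ for some nonempty $B$. The expected deleted mass tends to zero by the law of large numbers. Let $\mathsf J$ be the number of index tuples. The remaining mass mapped to a given tuple has a mean that does not depend on the tuple. Two sequences that agree exactly on $B$ are both mapped to it with probability $\mathsf J^{-2}\exp(N\sum_{m\in B}b_m)$. Hence its variance is at most $\mathsf J^{-2}2^Me^{-N\epsilon}$. Summing the standard deviations over the tuples proves the lemma.
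\end{proof}

The next lemma is a Gaussian Brascamp--Lieb inequality. It is the H\"older inequality of \cite[Theorem 1]{CDP}, written in the equivalent entropy form of \cite{CC}.

\begin{lemma}[\cite{CDP,CC}]\label{lem:BL}
Let $\nu=\cN(0,C)$ on $\bbR^M$, where $0\prec C\preceq c\diag(C_{11},\dots,C_{MM})$. Then every probability measure $\mu$ on $\bbR^M$ satisfies $\sum_m D(\mu_m\|\nu_m)\le c\,D(\mu\|\nu)$, where $\mu_m$ and $\nu_m$ are the marginals.
\end{lemma}

\subsection{Vector AWGN-BCs with Feedback}
At time $t$ the encoder sends a real vector $x_t$, and user $m$ receives the $m$-th component of
\begin{equation}
Y_t=X_t+Z_t,\qquad X_t\equiv\mathbf Hx_t\in\bbR^M .
\end{equation}
The noises $Z_t$ are i.i.d.\ $\cN(0,\Sigma)$ with $\Sigma\succ0$. Throughout the paper, $M\ge2$ and the known matrix $\mathbf H$ has rank $M$. Thus $G\equiv\mathbf H\mathbf H^T\succ0$.

The messages $W=(W_1,\dots,W_M)$ are independent and uniform. The input $x_t$ is a function of $(W,Y^{t-1})$, and a code of length $n$ must satisfy $\frac1n\sum_t\bbE\|x_t\|^2\le P$. User $m$ decodes $W_m$ from its own outputs. The \emph{sum-capacity} $\Cfb$ is the supremum of the sum-rates $R_{\rm sum}$ achievable with vanishing error probability.

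The least energy that produces $X_t$ is $X_t^TG^{-1}X_t$. Hence we may regard $X_t$ as the input, under the constraint
\begin{equation}\label{eq:power}
\tr(G^{-1}K)\le P,\qquad K\equiv\frac1n\sum_{t=1}^n\bbE[X_tX_t^T].
\end{equation}
The cut-set bounds give, up to terms that vanish as $n\to\infty$,
\begin{equation}\label{eq:cut}
R_{\rm sum}\le\frac12\log\frac{\det(K+\Sigma)}{\det\Sigma},\qquad
R_m\le\frac12\log\Big(1+\frac{K_{mm}}{\Sigma_{mm}}\Big).
\end{equation}
The maximum of the first bound under \eqref{eq:power} is the \emph{full-cooperation capacity} $\Cco$, and $\Cfb\le\Cco$. Define the water level
\begin{equation}
L\equiv\frac{P+\tr(G^{-1}\Sigma)}{M}.
\end{equation}
If $LG\succeq\Sigma$, the arithmetic-geometric mean inequality shows that the maximizer is $K=LG-\Sigma$, and
\begin{equation}\label{eq:Cco}
\Cco=\frac12\log\frac{\det(LG)}{\det\Sigma}.
\end{equation}
For $\Sigma=I$, the eigenvalues of this $K$ are the water-filling SNRs.

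\section{A Layered Coding Scheme for Vector AWGN-BCs with Feedback}\label{sec:scheme}
For positive definite matrices, we write $\Gamma\Rightarrow\Gamma'$ in either of the following cases.
\begin{itemize}
\item \emph{Binning step.} For a diagonal matrix $\Delta\succeq0$,
\begin{equation}\label{eq:bstep}
\Gamma'^{-1}=\Gamma^{-1}+\Delta .
\end{equation}
\item \emph{Matching step.} For $\ba=\diag(a_1,\dots,a_M)$ with $0<|a_m|<1$,
\begin{equation}\label{eq:mstep}
\Gamma'^{-1}=\Gamma^{-1}+(\ba\Psi\ba)^{-1},\qquad
\Psi\equiv\sum_{i\ge0}\ba^i\Gamma\ba^i=\Big[\frac{\Gamma_{ml}}{1-a_ma_l}\Big]_{m,l}.
\end{equation}
If $\Gamma$ is block diagonal, this step may also be applied to one block, leaving the others unchanged.
\end{itemize}
Each step defines a \emph{layer}, which turns i.i.d.\ noise of covariance $\Gamma'$ into i.i.d.\ outputs of covariance $\Gamma$.

\subsection{Encoding Scheme}
We first describe a reference system driven by independent Gaussian vectors, called \emph{seeds}. The messages are embedded in the seeds afterwards.

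A \emph{run} of a layer consists of $n$ uses of a channel $Y_t=X_t+Z_t$ with noise covariance $\Gamma'$. For each component $\xi_m$ of a seed $\xi$, we specify a linear estimate $f_m(Y_m)$ from the $n$ outputs of user $m$. We put
\begin{equation}\label{eq:rm}
E_m\equiv\xi_m-f_m(Y_m),\qquad r_m\equiv h(\xi_m|\xi_l,\ l<m)-h(E_m).
\end{equation}

\medskip\noindent{\bf Binning layer.}
Let $B=\{m:\Delta_{mm}>0\}$. Consider independent vectors $Y\sim\cN(0,\Gamma)$ and $E\sim\cN(0,\Delta_{BB}^{-1})$, and put $\xi=Y_B+E$. Then $Y-\bbE[Y|\xi]$ is independent of $\xi$ and has covariance $(\Gamma^{-1}+\Delta)^{-1}=\Gamma'$. Hence the encoder produces this joint law by drawing a new seed $\xi$ at each time and sending $X=\bbE[Y|\xi]$. The estimate $f_m$ is the output of user $m$ at that time. Since $\cov(\xi)\succ\Delta_{BB}^{-1}$, we have $r_m>0$ for $m\in B$, and
\begin{equation}\label{eq:brate}
\sum_{m\in B}r_m=h(\xi)-h(E)=I(\xi;Y)=\frac12\log\frac{\det\Gamma}{\det\Gamma'} .
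\end{equation}

\medskip\noindent{\bf Matching layer.}
A run has one seed $\xi=S_1\sim\cN(0,\Psi)$. For $t=1,\dots,n$, the encoder computes
\begin{equation}\label{eq:rec}
X_t=\Gamma\Psi^{-1}S_t,\qquad S_{m,t+1}=\frac1{a_m}\left(S_{m,t}-Y_{m,t}\right).
\end{equation}
If the step acts on one block, the other inputs are zero.

Since $\Psi=\Gamma+\ba\Psi\ba$, \eqref{eq:mstep} is equivalent to $\Gamma'=\Gamma-\Gamma\Psi^{-1}\Gamma$. Therefore $S_t\sim\cN(0,\Psi)$ implies $\cov(Y_t)=\cov(S_t,Y_t)=\Gamma$. Thus $S_t-Y_t$ is independent of the whole vector $Y_t$ and has covariance $\ba\Psi\ba$. By induction, $S_{t+1}\sim\cN(0,\Psi)$ is independent of $Y^t$, and the outputs are i.i.d.\ $\cN(0,\Gamma)$.

We take $f_m(Y_m)=\sum_{t=1}^na_m^{t-1}Y_{m,t}$, so that $E_m=a_m^nS_{m,n+1}$. From \eqref{eq:mstep}, $\det\Gamma/\det\Gamma'=\det\Psi/\det(\ba\Psi\ba)=\prod_ma_m^{-2}$. Hence $r_m=-n\log|a_m|-O(1)$ is positive for large $n$, and
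\begin{equation}\label{eq:mrate}
\sum_mr_m=\frac n2\log\frac{\det\Gamma}{\det\Gamma'}-O(1).
\end{equation}

\medskip\noindent{\bf Stacking the layers.}
Let $\Gamma_0\Rightarrow\Gamma_1\Rightarrow\cdots\Rightarrow\Gamma_q=\Sigma$. A \emph{frame} consists of $n^q$ channel uses, indexed by $(t_1,\dots,t_q)\in\{1,\dots,n\}^q$ in lexicographic order. Thus $t_q$ varies fastest. Define
\begin{equation}
Y^{[q]}=Z,\qquad Y^{[k-1]}=X^{[k]}+Y^{[k]}\quad(1\le k\le q).
\end{equation}
Here $X^{[k]}$ is the input of the layer $\Gamma_{k-1}\Rightarrow\Gamma_k$, which treats $Y^{[k]}$ as its noise. This layer performs a separate run, with its own seeds, along each line on which only $t_k$ varies. The encoder sends $X=\sum_kX^{[k]}$, so the channel output is $Y=Y^{[0]}$. It learns the past values of $Z$ from the feedback, and hence those of every $Y^{[k]}$.

The array $Y^{[k]}$ depends only on $Z$ and the seeds of layers $k+1,\dots,q$. By downward induction on $k$, its entries are i.i.d.\ $\cN(0,\Gamma_k)$. The current input is independent of the current noise, and so
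\begin{equation}\label{eq:cov}
\bbE[XX^T]=\Gamma_0-\Sigma\quad\text{at every time.}
\end{equation}

Fixing $(t_1,\dots,t_{k-1})$ defines a time interval. All seeds of layer $k$ used in this interval are drawn at its beginning. When several layers draw at the same moment, those with smaller indices draw first.

For $i<k$, the input $X^{[i]}$ in this interval depends only on seeds of layer $i$ and on times before the interval, because its earlier uses have smaller $t_i$. Hence, for a seed $\xi$ of layer $k$, the second term of
\begin{equation}\label{eq:U}
U_m\equiv\xi_m+f_m\Big(\sum_{i<k}X^{[i]}_m\Big)
\end{equation}
is already known when $\xi$ is drawn. Here $f_m$ acts along the run of $\xi$. By linearity, the actual output $Y_m$ satisfies
\begin{equation}\label{eq:UE}
U_m-f_m(Y_m)=\xi_m-f_m\big(Y^{[k-1]}_m\big)=E_m .
\end{equation}

\medskip\noindent{\bf Embedding the messages.}
Fix a large $n$ and an $\epsilon>0$ with $3\epsilon<r_m$ for all seeds and components. Choose $\delta>0$ so small that $\log\delta<h(E_m)$ and
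\begin{equation}\label{eq:delta}
\tfrac12\log\Big(2\pi e\big(\sqrt{\var E_m}+\delta\big)^2\Big)\le h(E_m)+\epsilon
\end{equation}
for all of them. Put $V_m=\lfloor U_m/\delta\rfloor$.

We interleave $N$ frames symbol by symbol, so that the $N$ copies of a seed are drawn together. For each seed and component, a uniformly random function maps $V_m^N$ to a pair consisting of
\begin{itemize}
\item a \emph{message index} of rate $r_m-3\epsilon$, and
\item a \emph{public index} of rate $h(E_m)-\log\delta+2\epsilon$.
\end{itemize}
Let $Q$ denote all seeds and noises that precede the seed in its frame. In the actual code, the message indices are parts of the messages $W_m$. The public indices are uniform and known to everybody. The encoder draws $\xi^N$ from its conditional law in the reference system, given $Q^N$ and these indices. If the indices have conditional probability zero, it chooses $\xi^N$ arbitrarily.

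\subsection{Decoding Scheme}
For each seed, user $m$ computes the $N$ values of $f_m(Y_m)$. It looks for the unique sequence $v_m^N$ that has the correct public index and whose reference conditional probability, given these values, is at least
\begin{equation}\label{eq:thr}
\exp\big(-N[h(E_m)-\log\delta+3\epsilon/2]\big).
\end{equation}
It outputs the message index of this sequence.

\section{Error Analysis for the Layered Coding Scheme}\label{sec:error}
\begin{theorem}\label{thm:code}
If $\Gamma_0\Rightarrow\Gamma_1\Rightarrow\cdots\Rightarrow\Gamma_q=\Sigma$ and $\tr(G^{-1}(\Gamma_0-\Sigma))\le P$, then
\begin{equation}
\Cfb\ge\frac12\log\frac{\det\Gamma_0}{\det\Sigma}.
\end{equation}
In particular, $\Cfb=\Cco$ if such a chain starts at $\Gamma_0=LG$.
\end{theorem}
\begin{proof}
Consider one seed in the reference system. It is independent of $Q$, and $U-\xi$ is a function of $Q$. Given $V_B$, the vector $U_B$ lies in a cube of side $\delta$. Hence, for every nonempty set $B$ of components,
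\begin{equation}\label{eq:cover}
H(V_B|Q)\ge h(\xi_B)-|B|\log\delta\ge\sum_{m\in B}\big[h(\xi_m|\xi_l,\ l<m)-\log\delta\big].
\end{equation}
The two indices of user $m$ have total rate $h(\xi_m|\xi_l,\ l<m)-\log\delta-\epsilon$. Therefore Lemma~\ref{lem:bin} applies.

The reference system and the actual code use the same transition laws, except that the code draws the indices uniformly and independently of the past. The number of seeds in a frame does not depend on $N$. Applying Lemma~\ref{lem:bin} once for each seed, we see that the expected total variation distance between the two systems tends to zero. It is thus enough to examine errors and energy in the reference system.

Let $\tilde U_m$ be uniform on the quantization interval that contains $U_m$. By \eqref{eq:UE}, $|\tilde U_m-f_m(Y_m)|\le|E_m|+\delta$. The maximum entropy property of the Gaussian law and \eqref{eq:delta} give
\begin{equation}
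H(V_m|f_m(Y_m))=h(\tilde U_m|f_m(Y_m))-\log\delta\le h(E_m)-\log\delta+\epsilon .
\end{equation}
Hence the true sequence passes the threshold \eqref{eq:thr} with probability tending to one. The number of sequences that pass is at most the reciprocal of \eqref{eq:thr}. The probability that a wrong one has the correct public index is therefore at most $e^{-N\epsilon/2}$.

Let the encoder stop transmitting if its total energy is about to exceed $Nn^q(P+\epsilon)$. By \eqref{eq:cov} and the law of large numbers, this has vanishing probability. The energy bound then holds surely. So we can fix the random functions, the public indices, and the randomness of the encoder to obtain deterministic codes with vanishing error probability. Appending idle symbols restores the power $P$ and multiplies the rate by $P/(P+\epsilon)$.

Each layer has $n^{q-1}$ runs per frame. We let $\epsilon\to0$ and then $n\to\infty$. By \eqref{eq:brate} and \eqref{eq:mrate}, the sum-rate tends to
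\[
\sum_{k=1}^q\frac12\log\frac{\det\Gamma_{k-1}}{\det\Gamma_k}=\frac12\log\frac{\det\Gamma_0}{\det\Sigma}.
\]
Every step satisfies $\Gamma\succeq\Gamma'$, so the last assertion follows from \eqref{eq:Cco}.
\end{proof}

\section{Symmetric Vector AWGN-BCs with a Common Noise}\label{sec:sym}
As a first application, let each noise be the sum of a common noise and an individual noise, and let the channel vectors be equally correlated:
\begin{equation}\label{eq:symm}
G=(1-\alpha)I+\alpha\one\one^T,\qquad\Sigma=(1-\sigma^2)I+\sigma^2\one\one^T .
\end{equation}

\begin{theorem}\label{thm:sym}
Assume \eqref{eq:symm} with $0\le\alpha<1$ and $0<\sigma^2<1$, and define
\[
\lambda\equiv\frac{\alpha(1-\sigma^2)(1+(M-1)\sigma^2)}{\sigma^2(1-\alpha)(1+(M-1)\alpha)} .
\]
\begin{enumerate}
\item[(i)] If $\alpha\le\sigma^2$, then $\Cfb=\frac M2\log\big(1+P/\tr(G^{-1}\Sigma)\big)$ for every $P>0$.
\item[(ii)] If $\alpha>\sigma^2$ and $L\ge\lambda$, then $\Cfb=\Cco=\frac12\log\big(\det(LG)/\det\Sigma\big)$.
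\end{enumerate}
\end{theorem}
\begin{proof}
The number $\lambda$ is the ratio of the off-diagonal entries of $G^{-1}$ and $\Sigma^{-1}$. Direct calculation gives
\begin{equation}\label{eq:pencil}
G^{-1}=\lambda\Sigma^{-1}+\lambda'I,\qquad
\lambda'=\frac{\sigma^2-\alpha}{\sigma^2(1-\alpha)(1+(M-1)\alpha)} .
\end{equation}

(i) Put $\tau=\tr(G^{-1}\Sigma)=M(\lambda+\lambda')$. A matching step with $\ba=aI$ gives $\Gamma\Rightarrow a^2\Gamma$. Hence $(1+P/\tau)\Sigma\Rightarrow\Sigma$, and Theorem~\ref{thm:code} proves achievability. Conversely, \eqref{eq:cut} and concavity give
\[
R_{\rm sum}\le\frac M2\log\Big(1+\frac1M\min\{\tr(\Sigma^{-1}K),\,\tr K\}\Big)+o(1).
\]
Since $\lambda,\lambda'\ge0$, \eqref{eq:power} and \eqref{eq:pencil} bound the minimum by $P/(\lambda+\lambda')=MP/\tau$.

(ii) Now $\lambda>0>\lambda'$. We have $LG\Rightarrow\lambda G$ by a matching step, which is omitted if $L=\lambda$. By \eqref{eq:pencil}, $\lambda G\Rightarrow\Sigma$ is a binning step with $\Delta=-(\lambda'/\lambda)I$. Theorem~\ref{thm:code} completes the proof.
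\end{proof}

\section{$M$-user Vector AWGN-BCs with Independent Noises}\label{sec:main}
We now assume that the noises are independent, normalized so that $\Sigma=I$. The matrix $\mathbf H$ is an arbitrary matrix of rank $M$.

\begin{theorem}\label{thm:main}
Let $\Sigma=I$ and $L=(P+\tr G^{-1})/M$. If
\begin{equation}\label{eq:cond}
LG\succeq\tfrac54M^2I,
\end{equation}
then
\begin{equation}
\Cfb=\Cco=\frac M2\log\frac{P+\tr G^{-1}}{M}+\frac12\log\det G .
\end{equation}
In particular, this holds for every $P\ge5M^3/(4\lambda_{\min}(G))$.
\end{theorem}

The threshold in \eqref{eq:cond} must grow with $M$, even for nearly orthogonal channel vectors. Let $u\equiv\one/\sqrt M$.

\begin{theorem}\label{thm:conv}
Let $\Sigma=I$ and $LG=\gamma I+(\gamma_1-\gamma)uu^T$ with $\gamma_1>\gamma>1$. If
\begin{equation}\label{eq:fail}
\frac{\gamma_1}{\gamma}<\Big(1+\frac1\gamma-\frac1{\gamma_1}\Big)^M,
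\end{equation}
then $\Cfb<\Cco$. Condition \eqref{eq:fail} holds whenever $\gamma<M$ and $\gamma_1$ is sufficiently close to $\gamma$.
\end{theorem}

The proofs are given in Section~\ref{sec:proof}. Let $\gamma^*(M)$ be the infimum of the numbers $\gamma\ge1$ such that $LG\succeq\gamma I$ implies $\Cfb=\Cco$ for all channels with $\Sigma=I$. Every $\Gamma\succ I$ occurs as $LG$, by taking $G=\Gamma$ and $P=M-\tr\Gamma^{-1}$. Hence
\begin{equation}\label{eq:gap}
M\le\gamma^*(M)\le\tfrac54M^2 .
\end{equation}

\begin{remark}
Theorem~\ref{thm:main} also holds for users with several antennas, where $M$ is the total number of receive antennas. Indeed, merging users cannot decrease $\Cfb$ and does not change $\Cco$.
\end{remark}

\begin{remark}
For unit noise variances, the sum-capacity without feedback is the maximum of $\frac12\log\det(I+G\Omega)$ over diagonal $\Omega\succeq0$ with $\tr\Omega\le P$ \cite{VJG}. Under \eqref{eq:cond}, the unique maximizer over all $\Omega\succeq0$ of trace at most $P$ is $LI-G^{-1}$, with value $\Cco$. Hence feedback strictly helps in Theorem~\ref{thm:main} unless the channel vectors are orthogonal.

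This gain is small. Using the diagonal part of $LI-G^{-1}$ shows that it is $O(P^{-2})$ for fixed $\mathbf H$. The content of Theorem~\ref{thm:main} is that the gap closes exactly, at a finite SNR that is uniform over channels. With a common noise the gain can be large. In Theorem~\ref{thm:sym}(ii) it tends to $-\frac12\log\det\Sigma$ as $P\to\infty$, which grows linearly in $M$.
\end{remark}

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:conv}}\label{sec:proof}
\subsection{Proof of Theorem~\ref{thm:main}}
We construct a chain from $LG$ to $I$ by means of the following two lemmas.

\begin{lemma}\label{lem:eig}
If $c_1I\preceq\Gamma^{-1}\preceq c_2I$ with $c_1>0$, then the matching step \eqref{eq:mstep} satisfies $c_1I\preceq\ba\Gamma'^{-1}\ba\preceq c_2I$.
\end{lemma}
\begin{proof}
The series for $\Psi$ gives $c_1(I-\ba^2)\preceq\Psi^{-1}\preceq c_2(I-\ba^2)$. We also have $c_1\ba^2\preceq\ba\Gamma^{-1}\ba\preceq c_2\ba^2$. The lemma follows from $\ba\Gamma'^{-1}\ba=\ba\Gamma^{-1}\ba+\Psi^{-1}$.
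\end{proof}

\begin{lemma}\label{lem:elim}
Let $j\ge2$, and let $\Gamma$ be a $j\times j$ matrix with $j^2I\preceq\Gamma\preceq5j^2I$. Then one matching step gives a block diagonal matrix $\Gamma'=\hat\Gamma\oplus(g)$, where $\hat\Gamma$ has size $j-1$ and
\[
(j-1)^2I\preceq\hat\Gamma\preceq5(j-1)^2I,\qquad g\ge1 .
\]
\end{lemma}
\begin{proof}
We use $\ba=\diag(a,\dots,a,-b)$ with $a=(j-1)/j$. The number $b\in[1/j,1)$ is chosen below.

Let $T$ be invertible and block diagonal, with blocks of sizes $j-1$ and $1$. Since $T$ commutes with $\ba$, replacing $\Gamma$ by $T\Gamma T^T$ replaces $\Gamma'$ by $T\Gamma'T^T$. This does not affect whether $\Gamma'$ is block diagonal. By whitening both blocks and rotating the first one, we can choose $T$ so that
\begin{equation}\label{eq:canon}
T\Gamma T^T=I_{j-2}\oplus\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad0\le\rho<1 .
\end{equation}
Let $v^T$ and $w^T$ be the last two rows of $T$. They have disjoint supports, so $\|v+w\|=\|v-w\|$. Hence
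\[
\frac{1+\rho}{1-\rho}=\frac{(v+w)^T\Gamma(v+w)}{(v-w)^T\Gamma(v-w)}\le5,
\]
which means $\rho\le2/3$.

In the coordinates \eqref{eq:canon}, only one off-diagonal entry has to be removed. On the $2\times2$ block,
\[
\Psi=\begin{pmatrix}\frac1{1-a^2}&\frac\rho{1+ab}\\[1mm]\frac\rho{1+ab}&\frac1{1-b^2}\end{pmatrix},
\]
and the off-diagonal entry of $\Gamma'^{-1}$ is
\[
-\frac{\rho}{1-\rho^2}+\frac{\rho}{ab(1+ab)\det\Psi}.
\]
It vanishes if $ab(1+ab)\det\Psi=1-\rho^2$, that is, if
\begin{equation}\label{eq:root}
\frac{ab(1+ab)}{(1-a^2)(1-b^2)}=1-\frac{\rho^2}{1+ab}.
\end{equation}
The right side lies in $[5/9,1]$. At $b=1/j$, the left side equals
\[
\frac{j^2+j-1}{2j^2+j-1}\le\frac59,
\]
where the inequality is equivalent to $(j-2)^2\ge0$. The left side tends to infinity as $b\to1$. Thus \eqref{eq:root} has a solution $b\in[1/j,1)$, and for this $b$ we have $\Gamma'=\hat\Gamma\oplus(g)$.

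Finally, Lemma~\ref{lem:eig} in the original coordinates gives
\[
\frac1{5j^2}I\preceq a^2\hat\Gamma^{-1}\preceq\frac1{j^2}I,\qquad\frac{b^2}{g}\le\frac1{j^2}.
\]
The stated bounds follow from $aj=j-1$ and $bj\ge1$.
\end{proof}

Now let $\Gamma_0=LG$. By \eqref{eq:cond}, $0\prec\Gamma_0^{-1}\preceq\frac4{5M^2}I$. The binning step with $\Delta=\frac1{5M^2}I$ therefore gives $M^2I\preceq\Gamma_1\preceq5M^2I$.

We apply Lemma~\ref{lem:elim} to the leading $j\times j$ block for $j=M,M-1,\dots,2$. The result $\Gamma_M$ is diagonal, and all its diagonal entries are at least one. The binning step with $\Delta=I-\Gamma_M^{-1}$ then gives $\Gamma_{M+1}=I$. Theorem~\ref{thm:main} follows from Theorem~\ref{thm:code}. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}
Put $\theta=1/\gamma-1/\gamma_1>0$. For a code of length $n$, define the auxiliary outputs
\begin{equation}
J_t=u^TY_t+\zeta_t,
\end{equation}
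where the $\zeta_t$ are i.i.d.\ $\cN(0,1/\theta)$ and independent of everything else. They are not fed back. Let
\[
F_t\equiv(W,Y^{t-1},J^{t-1}),\qquad\tilde Z_t\equiv Z_t-\bbE[Z_t\,|\,u^TZ_t+\zeta_t].
\]
The vector $\tilde Z_t$ has law $\cN(0,(I+\theta uu^T)^{-1})$ and is independent of $(F_t,J_t)$. Moreover, $Y_t-\tilde Z_t$ is a function of $(F_t,J_t)$. Hence
\begin{equation}\label{eq:dt}
d_t\equiv I(Y_t;J_{t+1}^n|F_t,J_t)=h(\tilde Z)-h(\tilde Z_t|F_t,J_t^n),
\end{equation}
where $\tilde Z$ has the common law of the $\tilde Z_t$.

We first bound the sum of the $d_t$. The chain rule gives
\[
h(J_t^n|F_t)=h(J_t|F_t)+d_t+h(J_{t+1}^n|F_{t+1}).
\]
Summing over $t$ and using $h(J_t|F_t)=h(J_t|X_t)$, we obtain
\begin{equation}\label{eq:budget}
I(W;J^n)+\sum_td_t=h(J^n)-\sum_th(J_t|X_t)\le\sum_tI(X_t;J_t).
\end{equation}
Next, $H(W)\le I(W;J^n)+\sum_mH(W_m|J^n)$. Fano's inequality therefore gives
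\begin{align}
nR_{\rm sum}-o(n)&\le I(W;J^n)+\sum_mI(W_m;Y_m^n|J^n)\nonumber\\
&\le I(W;J^n)+\sum_t\sum_m\big[h(Y_{m,t}|J_t)-h(\tilde Z_{m,t}|F_t,J_t^n)\big],\label{eq:fano}
\end{align}
where the second line holds because conditioning reduces entropy.

For $0<\eta<1$, we apply Lemma~\ref{lem:BL} with
\[
C=\beta(I-\eta uu^T),\qquad\beta=\frac1{(1+\theta)(1-\eta)},\qquad c=\frac1{1-\eta/M}>1 .
\]
Its hypothesis holds because $C\preceq\beta I$ and $C_{mm}=\beta/c$. Let $p$ and $p_m$ be the densities of $\nu$ and $\nu_m$. The matrix $cC^{-1}-(c/\beta)I$ is a multiple of $uu^T$. Thus $\sum_m\log p_m(z_m)-c\log p(z)$ is an affine function of $(u^Tz)^2$. Since $\bbE(u^T\tilde Z)^2=1/(1+\theta)=u^TCu$, this function has the same mean under the law of $\tilde Z$ as under $\nu$. That mean is
\[
c\,h(\nu)-\sum_mh(\nu_m)\le(c-1)h(\nu).
\]
We take $\mu$ to be the conditional law of $\tilde Z_t$ given $(F_t,J_t^n)$ and average. This yields
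\begin{align}
-\sum_mh(\tilde Z_{m,t}|F_t,J_t^n)&\le-c\,h(\tilde Z_t|F_t,J_t^n)+(c-1)h(\nu)\nonumber\\
&=c\,d_t-h(\tilde Z)+(c-1)\frac{M-1}2\log\beta,\label{eq:BLuse}
\end{align}
where we used \eqref{eq:dt} and $h(\nu)-h(\tilde Z)=\frac{M-1}2\log\beta$.

For a single input $X\sim\cN(0,K)$, define
\begin{align*}
\iota(K)&\equiv I(X;J)=\frac12\log\Big(1+\frac{\theta\,u^TKu}{1+\theta}\Big),\\
\varphi(K)&\equiv\iota(K)+\sum_mh(Y_m|J)-h(\tilde Z).
\end{align*}
Gaussian inputs maximize $I(X;J)$ and $h(Y_m|J)$ for given second moments, and these maxima are concave in $K$. We substitute \eqref{eq:BLuse} into \eqref{eq:fano}, use $I(W;J^n)\le c\,I(W;J^n)$, and apply \eqref{eq:budget}. The result is the outer bound
\begin{equation}\label{eq:outer}
\Cfb\le\max_{K\succeq0:\ \tr(G^{-1}K)\le P}\Big\{\varphi(K)+(c-1)\Big[\iota(K)+\frac{M-1}2\log\beta\Big]\Big\}.
\end{equation}

It remains to evaluate \eqref{eq:outer} for small $\eta$. For a Gaussian input, $I(X;Y)=\iota(K)+h(Y|J)-h(\tilde Z)$. Therefore
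\begin{equation}\label{eq:phi}
\varphi(K)=\frac12\log\det(I+K)+\Big[\sum_mh(Y_m|J)-h(Y|J)\Big].
\end{equation}
The bracket in \eqref{eq:phi} is smooth and nonnegative. At $K^*=LG-I\succ0$, we have
\[
\cov(Y|J)=\big((LG)^{-1}+\theta uu^T\big)^{-1}=\gamma I,
\]
so the bracket and its gradient vanish there. Since $K^*$ maximizes the first term of \eqref{eq:phi} and $\varphi$ is concave, $K^*$ also maximizes $\varphi$, with $\varphi(K^*)=\Cco$. Furthermore, $\iota$ is strictly concave in $u^TKu$ and $\varphi-\iota$ is concave. Hence $\iota$ takes the value $\iota(K^*)$ at every maximizer of $\varphi$.

Let $K_\eta$ attain the maximum in \eqref{eq:outer}. The feasible set is compact, and $c\to1$ as $\eta\to0$. So every limit point of $K_\eta$ maximizes $\varphi$. Using $1+\theta\gamma_1=\gamma_1/\gamma$, we obtain
\[
\lim_{\eta\to0}\Big[\iota(K_\eta)+\frac{M-1}2\log\beta\Big]=\frac12\log\frac{\gamma_1}{\gamma(1+\theta)^M}.
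\]
This limit is negative by \eqref{eq:fail}. For small $\eta>0$, \eqref{eq:outer} thus gives $\Cfb<\varphi(K_\eta)\le\Cco$.

Finally, both sides of \eqref{eq:fail} equal one at $\gamma_1=\gamma$. Their derivatives in $\gamma_1$ at this point are $1/\gamma$ and $M/\gamma^2$, which proves the last assertion. \qed

\section{Relation between Vector AWGN-BCs and AWGN-MACs}\label{sec:mac}
The same chain of matrices gives a code for the dual MAC. Sender $m$ has one antenna and power $P_m$. The receiver observes $\mathbf H^TX_t+Z_t'$ with $Z_t'\sim\cN(0,I)$, and this output is fed back noiselessly to all senders. The case $M=2$ of the next theorem is contained in \cite{JG}.

\begin{theorem}\label{thm:mac}
Let $\mathbf H$ have rank $M$, and let $\Lambda$ be diagonal with $\Lambda_{mm}=P_m+(G^{-1})_{mm}$. If $\Lambda\succeq\frac54M^2G^{-1}$, then the feedback sum-capacity of the MAC is
\begin{equation}\label{eq:mac}
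\frac12\log\det G+\frac12\sum_{m=1}^M\log\big(P_m+(G^{-1})_{mm}\big).
\end{equation}
\end{theorem}
\begin{proof}
Multiplying the output by $G^{-1}\mathbf H$ gives $X_t$ plus a noise of covariance $G^{-1}$. The rest of the output is independent noise. The converse follows from the cut-set bound and Hadamard's inequality.

For achievability, we rescale each coordinate so that $\Lambda=I$, and let $A_0$ be the resulting noise covariance. Section~\ref{sec:proof} gives a chain $A_0^{-1}=\Gamma_0\Rightarrow\cdots\Rightarrow\Gamma_q=I$. Put $A_k=\Gamma_k^{-1}$. We prove the following claim by downward induction on $k$.

\emph{For noise covariance $A_k$ and any $\epsilon>0$, a sum-rate of at least $-\frac12\log\det A_k-\epsilon$ is achievable by codes in which the average power of sender $m$ never exceeds $1-(A_k)_{mm}+\epsilon$.}

The claim is trivial for $k=q$, and the case $k=0$ proves the theorem. Assume it for $k$, and let the noise covariance be $A_{k-1}$.

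Suppose first that step $k$ is a matching step. We use $n$ blocks of length $N$. At each of the $N$ positions, the senders involved in the step run the recursion
\begin{equation}\label{eq:macrec}
O_t=S_t+Z_t,\qquad S_{t+1}=\ba^{-1}\big(S_t-\bbE[S_t|O_t]\big),\qquad t=1,\dots,n,
\end{equation}
where $S_t$ is their input in block $t$ and $S_1\sim\cN(0,I)$. The $N$ values of $S_{m,1}$ form a codeword from an i.i.d.\ Gaussian codebook of sender $m$.

The inverse covariance $\Pi_t$ of $S_t$ obeys $\Pi_{t+1}=\ba(\Pi_t+\Gamma_{k-1})\ba$ on the block involved, so $\Pi_t\to\ba\Psi\ba$. By \eqref{eq:mstep}, $\cov(O_t)\to A_k$. The channel from $S_1$ to $(O_1,\dots,O_n)$ is a memoryless Gaussian MAC with independent inputs. Since the $O_t$ are independent, it supports the sum-rate
\[
I(S_1;O^n)=\sum_t\frac12\log\frac{\det\cov(O_t)}{\det A_{k-1}}=\frac n2\log\frac{\det A_k}{\det A_{k-1}}+o(n).
\]

Averaged over the codebooks, $O_t$ is i.i.d.\ Gaussian within block $t$. For all but a bounded number of blocks, $\cov(O_t)\preceq(1+\epsilon)A_k$. In each such block we superimpose a code given by the claim for $k$, scaled by $\sqrt{1+\epsilon}$. Its noise is $O_t$, raised to covariance $(1+\epsilon)A_k$ by an artificial Gaussian noise known to all terminals. At the end of the block, the receiver and all senders decode this code from the common outputs. They reconstruct its inputs and subtract them, which gives the $O_t$ needed in \eqref{eq:macrec}. For fixed $n$, the probability of any error vanishes as $N\to\infty$.

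At a given position, the input of the superimposed code depends only on its messages and on earlier positions. With correct subtractions, it is thus independent of $S_t$ at that position, and the cross term in the energy has variance $O(N)$. The powers of the two codes therefore add, with probability tending to one. The power of the recursion tends to $(A_k-A_{k-1})_{mm}$ as $n\to\infty$. Truncating the energy and fixing the shared randomness as in Section~\ref{sec:error} proves the claim for $k-1$.

For a binning step, the same argument applies with $n=1$ and $S_1\sim\cN(0,\Delta)$.
\end{proof}

Under a total power $P$ and condition \eqref{eq:cond}, the best allocation in \eqref{eq:mac} is $P_m=L-(G^{-1})_{mm}$. It gives the value in Theorem~\ref{thm:main}. Hence, in this regime, the MAC--BC duality known for linear-feedback codes \cite{LQG,ASW,TY} holds for the sum-capacities over all codes.

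\section{Conclusion}
We determined the feedback sum-capacity of the $M$-user vector AWGN-BC with linearly independent channel vectors and independent noises, provided that all water-filling SNRs are at least $5M^2/4-1$. It equals the full-cooperation capacity, and it is attained by $M-1$ posterior matching layers and two binning layers. We also showed that no threshold below $M-1$ suffices for all channels, and we obtained exact results for symmetric channels with a common noise and for the dual MAC.

We have not determined the order of $\gamma^*(M)$ within the range \eqref{eq:gap}. Our results also do not cover the whole capacity region, or encoders with fewer antennas than users, such as the scalar channel of \cite{TY}.

\end{document}
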